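# LIMITS OF SPARSE QUADRATIC DISCRIMINANT ANALYSIS FOR HIGH DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sparse quadratic discriminant analysis approaches the Bayes rate for two $p$-dimensional normal classes when the mean difference, the covariance matrices, and their difference are sparse enough. We study how far the sparsity of the covariance matrices can be relaxed, and what any rule can achieve beyond that point. We assume eigenvalues in a fixed interval $[m,M]$, a training sample of size $n$ with $p\ge n^{1+\epsilon}$ and $\log p=n^{\nu+o(1)}$, $\nu<1$, and mean and covariance differences that are sparse enough to be estimated at a polynomial rate. If the $h$th absolute powers of the covariances in each row sum to at most $n^\alpha$, $0\le h<1$, then the Bayes rate is uniformly attainable for $\alpha<(1-h)\min\{1/2,1-\nu\}$, and is not for $\alpha$ above this boundary. There we give lower and upper bounds that coincide when $\alpha$ avoids finitely many values and the two differences are sufficiently sparse. The minimax misclassification rate over problems with Bayes rate at most $\Phi(-z)$ then converges to $\Phi(-z\tanh^2\{(k+1)\omega\})$, where $\cosh\omega=(M+m)/(M-m)$ and $k$ is an explicit integer. The upper bound rests on a sharp, dimension-free inequality for the effect of added normal noise on the Bayes rate of two arbitrary normal distributions.

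*Key words and phrases:* Classification, Gaussian inequality, Krylov subspace, minimax lower bound, phase transition, unequal covariance matrices.

## 1. Introduction

Suppose that a vector $x$ comes from $N_p(\mu_1,\Sigma_1)$ or $N_p(\mu_2,\Sigma_2)$ with equal probabilities, and is to be classified using a training sample of size $n$. With known parameters the best rule is the Bayes rule, whose misclassification rate we write as $\Phi(-z)$, where $\Phi$ is the standard normal distribution function. When $p$ is much larger than $n$, the classical linear and quadratic discriminant analyses (LDA and QDA) can be no better than guessing. For $\Sigma_1=\Sigma_2$, Bickel and Levina (2004) showed that a rule ignoring all correlations keeps a fraction of $z$ determined by the condition number.

To recover all of $z$, Shao et al. (2011) used the thresholded covariance estimator of Bickel and Levina (2008). Li and Shao (2015) treated unequal covariance matrices. Their sparse QDA approaches the Bayes rate when $\delta=\mu_2-\mu_1$, $\Delta=\Sigma_2-\Sigma_1$, and the rows of $\Sigma_1$ and $\Sigma_2$ are sparse. Both papers require

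$$c_p(n^{-1}\log p)^{(1-h)/2}\to0, \tag{1.1}$$

where $c_p$ bounds the sum of the $h$th absolute powers in each row. Cai and Zhou (2012) showed that, over a range of $c_p$, this quantity is the minimax rate for estimating a covariance matrix in the spectral norm. That does not say whether a classifier needs (1.1).

Later optimality theory has mostly concerned sparsity of $\Sigma_2^{-1}\delta$ and $\Sigma_2^{-1}-\Sigma_1^{-1}$. Jiang, Wang, and Leng (2018) proved consistency under conditions of this type. Cai and Zhang (2019, 2021) found minimax rates for the excess error, up to a logarithmic factor in the quadratic case. Wang, Wu, and Yao (2021) derived phase transitions for rare and weak signals, and Huang and Gu (2025) found a gap between minimax and Bayes errors in clustering with unstructured covariances. These results do not give the best attainable rate in the model of Li and Shao when (1.1) fails.

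We show that this rate rises by jumps as $c_p$ grows. When $\delta$ and $\Delta$ are sufficiently sparse, $c_p$ determines an integer $k$, the number of times that the data allow $\delta$ and $\Delta$ to be multiplied by a covariance matrix. In the worst case, nothing outside the span of these products can be used. For example, let $h=0$ and let $p$ be polynomial in $n$. The jumps then occur at $n^{1/2}$, $n^{2/3}$, and $n$ nonzero entries per row.

There are two main difficulties. First, the lower bound must cover all rules, and the vector $x$ itself carries information about the unknown covariances. Second, the Bayes rate has no closed form when $\Sigma_1\ne\Sigma_2$, so the worst pair of distributions is not apparent. Theorem 1 identifies it. As a consequence, the fraction of $z$ that can be kept in the quadratic problem is the square of that in the linear problem.

Spans of repeated products are Krylov subspaces, which underlie partial least squares (Helland (1988); Delaigle and Hall (2012)). The Chebyshev bound for them is classical, as is its sharpness for algorithms limited to matrix-vector products (Nemirovsky (1992)). Here the limit on the number of products comes from the sample size, with no restriction on the rule.

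Section 2 gives the inequality for normal distributions and an example showing the cost of projection. Section 3 describes our rule and states the upper and lower bounds. Section 4 evaluates the limits in one case. All proofs are in the Appendix.

## 2. Preliminary Results

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ when $B-A$ is nonnegative definite. Soft thresholding, $\mathrm{soft}_t(a)=\mathrm{sign}(a)(|a|-t)_+$, acts entrywise. The letters $K$ and $\kappa$ denote positive constants that depend only on fixed quantities, and $\epsilon_n$ denotes a bound of the form $Kn^{-\kappa}$. All three may change from line to line.

Let $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ and let $R_B(\theta)$ be the Bayes rate. We call $z(\theta)=-\Phi^{-1}(R_B(\theta))$ the *separation*. For a subspace $\mathcal K$, $z_{\mathcal K}(\theta)$ is the separation when only the projection of $x$ on $\mathcal K$ is observed.

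**Theorem 1.** *Let $V_1$ and $V_2$ be positive definite matrices of any order, and let $0\preceq\Xi\preceq tV_l$ for $l=1,2$. Then*

$$z(\mu_1,\mu_2,V_1+\Xi,V_2+\Xi)\ \ge\ \frac{z(\mu_1,\mu_2,V_1,V_2)}{1+t}.$$

When $V_1=V_2$, the divisor can be replaced by $\sqrt{1+t}$, because $z$ is half the Mahalanobis distance. The example below shows that $1+t$ cannot be improved in general.

For fixed $0<m<M$, define

$$\cosh\omega=\frac{M+m}{M-m},\quad \omega>0,\qquad e_k=\tanh\{(k+1)\omega\},\quad k=0,1,\ldots.$$

Then $e_k\uparrow1$, and $e_0=2\sqrt{mM}/(m+M)$ is the Kantorovich factor appearing in Bickel and Levina (2004).

**Lemma 1.** *Let $\epsilon\ge0$ be small and let the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[m-\epsilon,M+\epsilon]$. Let $\mathcal S\subset\mathcal K$ be subspaces, where $\mathcal S$ contains $\delta$ and the range of $\Delta$. Suppose that $\Sigma_l^ju$ is within distance $\epsilon$ of $\mathcal K$ for every unit $u\in\mathcal S$, $l=1,2$, and $j\le k$. Then*

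$$z_{\mathcal K}(\theta)\ge(e_k^2-K\epsilon)\,z(\theta).$$

*If $\Delta=0$, then $e_k^2$ can be replaced by $e_k$.*

The following example shows that these factors are sharp, and is the basis of the lower bound. Fix $m<m'<M'<M$, and define $\omega'$ and $e_k'$ from $m'$ and $M'$. Let $P$ be the transition matrix of the simple random walk on $\{0,\ldots,k+1\}$, with $P_{01}=P_{k+1,k}=1$. Let $T_0$ have entries $(P_{ij}P_{ji})^{1/2}$, and put

$$T=\tfrac12(M'+m')I+\tfrac12(M'-m')T_0 .$$

Since $T_0$ is diagonally similar to $P$, the eigenvalues of $T$ lie in $[m',M']$.

With $P$ in place of $T_0$, the matrix maps the vector with entries $(-1)^j\cosh\{(k+1-j)\omega'\}$ to $\sqrt{m'M'}\sinh\{(k+1)\omega'\}$ times the first basis vector. After the last row and column are deleted, the same holds with $\cosh$ and $\sinh$ interchanged. Hence, for $\xi\sim N(0,T)$,

$$\mathrm{Var}(\xi_0\mid\xi_1,\ldots,\xi_{k+1})=\sqrt{m'M'}\,e_k',\qquad \mathrm{Var}(\xi_0\mid\xi_1,\ldots,\xi_k)=\sqrt{m'M'}/e_k'. \tag{2.1}$$

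Let class 1 consist of $J$ independent copies of $\xi$. In class 2, add $t_0/\sqrt J$ to the variance of each $\xi_0$ (the *quadratic example*) or to its mean (the *linear example*). The residuals of the $\xi_0$'s on the other observed variables are sufficient. Let $v$ be their variance in class 1.

In the linear example the separation is $t_0/(2\sqrt v)$. In the quadratic example the Bayes rule thresholds the residual sum of squares, so the separation tends to $t_0/(2\sqrt2\,v)$ as $J\to\infty$, by the Central Limit Theorem. By (2.1), deleting every $\xi_{k+1}$ multiplies these values by $e_k'$ and $(e_k')^2$, respectively.

## 3. Sparse Estimators and Minimax Limits

The training sample $X$ has $n_l$ independent observations from class $l$, with $n=n_1+n_2$ and $n_1/n$ converging to a constant in $(0,1)$. The misclassification rate of a rule, given $X$, is $R(X)$.

We use the sparsity measures of Li and Shao (2015). Fix $g,h,\eta\in[0,1)$, with $0^0=0$. Let $\Theta$ be the set of $\theta$ for which the eigenvalues of $\Sigma_l=(\sigma_{lij})$ lie in $[m,M]$ and

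$$\sum_j|\delta_j|^{2g}\le d_p,\qquad \max_{l,i}\sum_j|\sigma_{lij}|^h\le c_p,\qquad \sum_{i,j}|\Delta_{ij}|^\eta\le c_{1p}.$$

Throughout this section we assume the following.

(A1) $\log p=n^{\nu+o(1)}$ with $0\le\nu<1$, and $\liminf\log p/\log n>1$.

(A2) The bounds $c_p$, $d_p$, and $c_{1p}$ tend to infinity, with

$$c_p=n^{\alpha+o(1)},\qquad d_p^{1/(1-g)}=n^{\gamma_\delta+o(1)},\qquad c_{1p}^{2/(2-\eta)}=n^{\gamma_\Delta+o(1)},$$

and $\gamma=\max\{\gamma_\delta,\gamma_\Delta\}<1-\nu$.

Here $n^{\gamma_\delta}$ and $n^{\gamma_\Delta}$ are the effective numbers of nonzero entries of $\delta$ and $\Delta$. The condition $\gamma<1-\nu$ makes both estimable by thresholding. For $z>0$, define

$$R_n^*(z)=\inf_{\text{rules}}\ \sup_{\theta\in\Theta:\ z(\theta)\ge z}E_\theta R(X),$$

and let $R^*_{n,L}(z)$ be the same quantity under the further restriction $\Delta=0$.

Put $\beta=2\alpha/(2-h)$ and

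$$\psi(a)=1-\frac h2-\frac{a+\nu}2-\frac{(1-h)(\nu-a)_+}2,\qquad 0\le a\le1-\nu .$$

For $a\ge1-\nu$, let $\psi(a)=\psi(1-\nu)=(1-h)\min\{1/2,1-\nu\}$. The function $\psi$ is continuous and nonincreasing. A vector with $n^a$ nonzero entries can be multiplied accurately by $\Sigma_l$ when $\alpha<\psi(a)$, and the product has effectively $n^{a+\beta}$ nonzero entries. The next two lemmas make this precise. Let $u_{[N]}$ be $u$ with all but its $N$ largest entries in absolute value set to zero.

**Lemma 2.** *Let $0\le q<2$, $\sum_i|u_i|^q\le B$, and $N\ge n^\kappa B^{2/(2-q)}$. Then $\|\hat u_{[N]}-u\|\le2\|\hat u-u\|+\epsilon_n$ for every vector $\hat u$.*

Let $\lambda=n^{-1/2}\log n$ and $\tau=\lambda\sqrt{\log p}$. Let $S$ be the sample covariance matrix of at least $\kappa n$ observations from a class with covariance matrix $\Sigma$. For a unit vector $v$ with support $A$, form a matrix $W$ in three steps. Set the columns of $S$ outside $A$ to zero, apply $\mathrm{soft}_\lambda$, and set to zero every row of norm at most $\tau$. This combines entry and group thresholding, in the spirit of Simon et al. (2013). We estimate $\Sigma v$ by

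$$\widehat{\Sigma v}=Wv+\mathrm{soft}_\tau(Sv-Wv), \tag{3.1}$$

and extend the definition to other vectors by scaling. The second term recovers sums of covariances that are too small to be detected individually.

**Lemma 3.** *If $v$ is a fixed unit vector with at most $Kn^a$ nonzero entries and $\alpha<\psi(a)$, then $\|\widehat{\Sigma v}-\Sigma v\|\le\epsilon_n$ with probability $1-O(n^{-2})$, uniformly in $v$ and $\theta\in\Theta$.*

We now define the *rule of depth $k$*. Split each class sample into $k+3$ nearly equal parts, numbered from 0. For a small fixed $\epsilon>0$, let $N_j=\lceil n^{\gamma+j\beta+(j+1)\epsilon}\rceil$.

1. On part 0, apply $\mathrm{soft}_\tau$ to the differences of the sample means and of the sample covariance matrices. Keep the $N_0$ largest entries of the former to get $\hat\delta$. Keep the $N_0$ largest upper triangular entries of the latter, and their mirror images, to get $\hat\Delta$.
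2. Let $A_0$ be the set of variables occurring in $\hat\delta$ or $\hat\Delta$. Let $\{u_i\}$ be an orthonormal basis of $\mathbb R^{A_0}$ consisting of eigenvectors of $G=\hat\Delta^2+\hat\delta\hat\delta'$.
3. Put $u_{il0}=u_i$. For $j=1,\ldots,k$, use part $j$ of class $l$ to compute $u_{ilj}=(\widehat{\Sigma_lu_{il,j-1}})_{[N_j]}$. Let the columns of $U$ be an orthonormal basis of the span $\mathcal K$ of all $u_{ilj}$.
4. On part $k+1$ of class 1, compute the sample mean $\bar y$ and sample covariance matrix $\hat V$ of $y=U'x$. Let $\hat Q(y)$ be the log density ratio of $N(\bar y+U'\hat\delta,\hat V+U'\hat\Delta U)$ to $N(\bar y,\hat V)$. If either matrix is not positive definite, put $\hat Q=0$.
5. Assign $x$ to class 2 when $\hat Q(U'x)$ exceeds a cutoff, chosen to minimize the average of the two empirical error rates on part $k+2$.

**Theorem 2.** *Suppose that $k=0$ or $\alpha<\psi(\gamma+(k-1)\beta)$. For sufficiently small $\epsilon$, the rule of depth $k$ satisfies*

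$$E_\theta R(X)\le\Phi(-e_k^2z(\theta))+o(1)$$

*uniformly over $\Theta$. On the subclass $\Delta=0$, the same holds with $e_k$ in place of $e_k^2$ and $\gamma_\delta$ in place of $\gamma$.*

**Theorem 3.** *Let $z>0$ and $k\ge0$.*

(i) *If $\alpha>\psi(\gamma_\Delta/2+k\beta)$, then $\liminf R_n^*(z)\ge\Phi(-e_k^2z)$. This holds even when $\mu_1=\mu_2=0$ and $\Delta$ is known.*

(ii) *If $\alpha>\psi(\gamma_\delta+k\beta)$, then $\liminf R^*_{n,L}(z)\ge\Phi(-e_kz)$. This holds even when both means are known.*

Combining the theorems, and using $e_k\uparrow1$, gives the following.

**Corollary 1.** (i) *The minimax excess $\inf\sup_\Theta\{E_\theta R(X)-R_B(\theta)\}$ tends to zero if $\alpha<(1-h)\min\{1/2,1-\nu\}$. Its lower limit is positive if the reverse strict inequality holds.*

(ii) *If $\psi(\gamma_\Delta/2+k\beta)<\alpha<\psi(\gamma+(k-1)\beta)$, then*

$$R_n^*(z)\to\Phi\big(-z\tanh^2\{(k+1)\omega\}\big).$$

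(iii) *If $\psi(\gamma_\delta+k\beta)<\alpha<\psi(\gamma_\delta+(k-1)\beta)$, then $R^*_{n,L}(z)\to\Phi(-e_kz)$.*

*In* (ii) *and* (iii)*, the upper restriction on $\alpha$ is omitted when $k=0$.*

(1) *Condition* (1.1).

In terms of exponents, (1.1) is $\alpha<(1-h)(1-\nu)/2$. When $\nu=0$, no rule can improve this exponent. When $\nu>0$ it can be improved, and when $\nu\ge1/2$ it can be exactly doubled. For bounded $\|\delta\|^2+\|\Delta\|_F^2$, Li and Shao (2015) also require a bounded density for the discriminant, and a rate condition involving the product of $c_{1p}$, $c_p$, and the cubed $L_1$ norm of $\Sigma_l^{-1}$. Corollary 1(i) needs neither.

(2) *Location of the jumps.*

For $\nu=\gamma=0$, the limit jumps at $\alpha=(1-h)/2$ and at those of the points

$$\alpha=\frac{(2-h)^2}{2(2-h+j)},\qquad j=0,1,\ldots,$$

that exceed $(1-h)/2$. Their number is finite for each $h$ and grows without bound as $h\to1$. For $\alpha>1-h/2$ we have $k=0$, and row sparsity no longer helps in the worst case.

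(3) *What is not determined.*

We do not find the limit at the jumps. For large $\gamma$, the two theorems may apply with different values of $k$, and then they only bracket $R_n^*(z)$. The rule runs in polynomial time, but it uses the exponents in (A1) and (A2).

## 4. Numerical Illustration

Table 1 evaluates Corollary 1 for $h=\nu=0$, $M/m=9$, and $z=2$, so that $\Phi(-z)=2.3\%$. Here $e_0=3/5$, $e_1=15/17$, and $e_2=63/65$. The entries are values of the limiting formulas, not simulation results.

Table 1. Limiting Minimax Misclassification Rates (in %).

| Row sparsity exponent | Range of $\gamma$ | $k$ | $\Sigma_1=\Sigma_2$ | General case |
|---|---|---|---|---|
| $\alpha<1/2$ | $\gamma<1$ | unbounded | 2.3 | 2.3 |
| $1/2<\alpha<2/3$ | $\gamma<2-3\alpha$ | 2 | 2.6 | 3.0 |
| $2/3<\alpha<1$ | $\gamma<2-2\alpha$ | 1 | 3.9 | 6.0 |
| $\alpha>1$ | $\gamma<1$ | 0 | 11.5 | 23.6 |

## Appendix: Proofs

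### A.1. Proof of Theorem 1

We first prove an inequality for a class of laws that contains all normal log likelihood ratios. Let $\phi=\Phi'$.

**Lemma 4.** *Let $\rho\ne0$ be a finite positive measure with compact support in $(-1,\infty)$, and put*

$$H(w)=\int\frac{\rho(db)}{1+bw},\qquad C(w)=w(1-w)H(w).$$

*Suppose that $Z(s)=Ee^{sQ}=e^{-C(s)}$ on $[0,1]$. Let $A(s)=E[e^{sQ};Q>0]$, and define $z$ by $A(1)-A(0)=2\Phi(z)-1$. Then*

$$\int_0^1\{A'(s)+C'(s)A(s)\}\,ds\le2z\phi(z). \tag{A.1}$$

**Proof.** Since $C(0)=C(1)=0$, the left side is $2\Phi(z)-1-\int_0^1CA'$. When $C(s)=2z^2s(1-s)$, $Q$ is normal, $A(s)=Z(s)\Phi(z(2s-1))$, and the integrand in (A.1) is the constant $2z\phi(z)$. We must therefore show that, for given $z$, the normal case minimizes $\int CA'$.

*Step 1: reduction.* For $b\ne0$,

$$-\frac{w(1-w)}{1+bw}=\frac wb+\frac{1+b}{b^2}\Big(\frac1{1+bw}-1\Big)$$

is the cumulant function of a shifted compound Poisson law. Thus every finitely supported $\rho$ defines a law for $Q$. Approximate $\rho$ weakly by such measures, supported in a fixed compact set and each having an atom at 0.

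The functions $C$ converge on $0\le\mathrm{Re}\,w\le1$. Hence the laws of $Q$, and their tilts by $e^Q$, converge weakly. Both $A(1)-A(0)=E(1-e^Q)_+$ and $(1-s)A'(s)=E[e^Q(1-s)Q_+e^{-(1-s)Q_+}]$ therefore converge boundedly. Since $C(s)/(1-s)$ converges uniformly, we may assume that $\rho$ is finitely supported and has an atom at 0.

*Step 2: a curve on which $C$ is real.* This is the spine of a Rogers function, studied by Kwaśnicki (2019). We construct it directly. With $v=2w-1$, write $C=\sum_i\rho_i(1-v^2)/(1+a_iv)$, where $\rho_i>0$, $|a_i|<1$, and one $a_i$ is zero. This function is strictly concave on $[-1,1]$. Let its maximum $c_*$ be attained at $v_*=2s_*-1$.

For $r=|v|$ and $y=\mathrm{Re}\,v$, we have $\mathrm{Im}\,C=-F\,\mathrm{Im}\,v$, where

$$F=\sum_i\rho_i\frac{2y+a_i(1+r^2)}{1+2a_iy+a_i^2r^2},\qquad \frac{\partial F}{\partial y}=\sum_i\frac{2\rho_i(1-a_i^2)}{|1+a_iv|^4}>0 .$$

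On the real axis, $F=-dC/dv$. For $r\ge|v_*|$, let $v(r)$ be the zero of $F$ on the open upper semicircle of radius $r$, if there is one. Otherwise let $v(r)=r$ when $F<0$ there, and $v(r)=-r$ when $F>0$.

This is a continuous semialgebraic curve, so it is piecewise smooth. It starts at $v_*$ and, by concavity, does not meet $[-1,1]$ again. It avoids the poles, since $F\to+\infty$ at positive poles and $F\to-\infty$ at negative ones. Its real part is bounded, since for large $r$ all terms of $F$ with $a_i\ne0$ are bounded.

Along the curve, $C$ is real and increases from $c_*$ to $\infty$. On real pieces, monotonicity follows from the sign of $F$. On the other pieces it follows from

$$\mathrm{Re}\Big(v\frac{dC}{dv}\Big)=(\mathrm{Im}\,v)^2\frac{\partial F}{\partial y}>0,\qquad d\log r=\mathrm{Re}\Big\{\Big(v\frac{dC}{dv}\Big)^{-1}\Big\}\,dC .$$

Let $w_c$ be the point of the curve, in the $w$-plane, at which $C=c$.

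*Step 3: integral formulas.* For $s\in[0,1]$, $s\ne s_*$, Fourier inversion gives

$$A(s)-Z(s)I(s>s_*)=\frac1{2\pi i}\int_{\mathrm{Re}\,w=s_*}\frac{e^{-C(w)}}{w-s}\,dw .$$

The atom at 0 gives Gaussian decay in vertical strips, so we may move the contour to the curve and its conjugate. Integrating by parts, with arguments in $[0,\pi]$,

$$A(s)=\{Z(s)-e^{-c_*}\}I(s>s_*)+\frac1\pi\int_{c_*}^\infty e^{-c}\arg(w_c-s)\,dc .$$

Let $\vartheta_c$ be the angle subtended by $[0,1]$ at $w_c$, and put $\vartheta_c=\pi$ for $c\le c_*$. Then

$$2\Phi(z)-1=\frac1\pi\int_0^\infty e^{-c}\vartheta_c\,dc, \tag{A.2}$$

$$\int_0^1CA'=\int_0^{c_*}ce^{-c}dc+\frac1\pi\int_{c_*}^\infty e^{-c}\int_0^1\frac{C(s)\,\mathrm{Im}\,w_c}{|w_c-s|^2}\,ds\,dc. \tag{A.3}$$

In the normal case, (A.2) is equivalent to the formula of Craig (1991).

*Step 4: a bound at each point of the curve.* Let $w=w_c$ be nonreal, and let $L(s)=\int(1+bs)|1+bw|^{-2}\rho(db)$. Then $L(\bar w)=H(w)=c/w+c/(1-w)$. A real affine function is determined by its value at one nonreal point, so

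$$L(s)=\frac{c\,\ell(s)}{|w|^2|1-w|^2},\qquad \ell(s)=s|1-w|^2+(1-s)|w|^2=|w-s|^2+s(1-s).$$

The Cauchy–Schwarz inequality gives $|H(w)|^2\le H(s)L(s)$, that is, $H(s)\ge c/\ell(s)$. Therefore

$$\int_0^1\frac{C(s)\,\mathrm{Im}\,w}{|w-s|^2}ds\ge c\,\mathrm{Im}\,w\int_0^1\Big\{\frac1{|w-s|^2}-\frac1{\ell(s)}\Big\}ds\ge c(\vartheta_c-\sin\vartheta_c).$$

The last step uses $\mathrm{Im}\,w=|w||1-w|\sin\vartheta_c$ and $\int_0^1ds/\ell(s)\le1/(|w||1-w|)$, which is the inequality between logarithmic and geometric means. If $w_c$ is real and $c>c_*$, both sides are zero. By (A.3),

$$\int_0^1CA'\ge\frac1\pi\int_0^\infty e^{-c}c(\vartheta_c-\sin\vartheta_c)\,dc. \tag{A.4}$$

Equality holds in the normal case, where $H$ is constant and $\mathrm{Re}\,w_c=1/2$.

*Step 5: comparison.* Let $\vartheta^0_c$ be the angle in the normal case with the same $z$. It equals $\pi$ for $c\le z^2/2$, and satisfies $c(1-\cos\vartheta_c^0)=z^2$ otherwise. Convexity of $\vartheta-\sin\vartheta$ on $[0,\pi]$ gives, for every $c$,

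$$c(\vartheta_c-\sin\vartheta_c)-c(\vartheta_c^0-\sin\vartheta_c^0)\ge z^2(\vartheta_c-\vartheta_c^0).$$

By (A.2), the right side integrates to zero against $e^{-c}$. Together with (A.4), this proves the lemma. ∎

We turn to the theorem. Let $f_1\ne f_2$ be normal densities with covariance matrices $V_1,V_2$, and put $Q=\log(f_2/f_1)$. Choose coordinates in which $V_2=I$ and $V_1=\mathrm{diag}(1+b_i)$. Then

$$C(s)=-\log\int f_1e^{sQ}=\frac{s(1-s)}2\sum_i\Big\{\frac{\delta_i^2}{1+b_is}+\int_0^{b_i}\frac{b\,db}{(1+b)(1+bs)}\Big\}.$$

Thus Lemma 4 applies under $f_1$, and its $z$ is the separation.

Put $f=f_2-f_1$ and, for symmetric $B$,

$$\mathcal U(B)=-\int_{Q>0}\mathrm{div}(B\,\mathrm{grad}f).$$

Let $\chi_\epsilon=\chi(\cdot/\epsilon)$, where $\chi$ is smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Then $\mathcal U(B)=\lim_{\epsilon\to0}\int\chi_\epsilon'(f)(\mathrm{grad}f)'B\,\mathrm{grad}f$. Hence $\mathcal U$ is monotone for $\preceq$.

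For $s\in[0,1]$, the density $f_1e^{sQ}/Z(s)$ is normal with covariance matrix $W_s=\{(1-s)V_1^{-1}+sV_2^{-1}\}^{-1}$. Denote its expectation by $E_s$. Expand $Q$ about its mean vector as $Q=E_sQ+Q_1+Q_2$, with $Q_1$ linear and $Q_2$ a centered quadratic form. The field

$$\mathrm{grad}f-f_1e^{sQ}\mathrm{grad}\,Q=f\,\mathrm{grad}\log f_1+(f_2-f_1e^{sQ})\,\mathrm{grad}\,Q$$

is bounded by $|Q|(f_1+f_2)$ times a polynomial. Integration by parts against $\chi_\epsilon(Q)$, with $\epsilon\to0$, shows that it contributes nothing to $\mathcal U$. Therefore

$$\mathcal U(W_s)=-\int_{Q>0}\mathrm{div}(f_1e^{sQ}W_s\,\mathrm{grad}\,Q)=Z(s)E_s[Q_1+2Q_2;\,Q>0].$$

Reflection about the mean vector changes the sign of $Q_1$ and preserves $Q_2$, so $E_s[Q_1;Q>0]\ge0$. Since $E_sQ=-C'(s)$, we obtain $\mathcal U(W_s)\le2\{A'(s)+C'(s)A(s)\}$.

If $0\preceq B\preceq V_l$ for both $l$, then $B\preceq W_s$ for all $s\in[0,1]$. Averaging over $s$ and using Lemma 4,

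$$\mathcal U(B)\le4z\phi(z). \tag{A.5}$$

We may assume $t>0$. Take $B=\Xi/t$, and let $z_u$ be the separation for the covariance matrices $V_l+uB$. The total variation distance $2\Phi(z_u)-1$ is a supremum over sets. Keeping the optimal set at $u$ fixed and using the heat equation shows that its lower right derivative is at least $-\mathcal U(B)/2$, with $\mathcal U$ computed at $u$.

Since $(1+u)B\preceq V_l+uB$, (A.5) shows that the lower right derivative of $z_u$ is at least $-z_u/(1+u)$. The continuous function $(1+u)z_u$ is thus nondecreasing. Comparing $u=0$ with $u=t$ finishes the proof. ∎

### A.2. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The component of $x$ orthogonal to $\mathcal S$ has the same law in both classes, and the same covariance with the component $x_{\mathcal S}$. Hence the residual of $x_{\mathcal S}$ on it is sufficient. This residual has mean difference $\delta$. Call its covariance matrices $V_l$.

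The same argument within $\mathcal K$ gives mean difference $\delta$ and covariance matrices $V_l+\Xi$, where $\Xi\succeq0$ does not depend on $l$. For $u\in\mathcal S$, block inversion gives

$$u'V_l^{-1}u=u'\Sigma_l^{-1}u,\qquad u'(V_l+\Xi)^{-1}u=\max_{y\in\mathcal K}(2u'y-y'\Sigma_ly).$$

The rescaled Chebyshev polynomial of degree $k+1$ provides a polynomial $q$ of degree $k$ with

$$\{1-aq(a)\}^2\le\cosh^{-2}\{(k+1)\omega\}=1-e_k^2,\qquad a\in[m,M].$$

Taking $y\in\mathcal K$ within $K\epsilon\|u\|$ of $q(\Sigma_l)u$ yields $(V_l+\Xi)^{-1}\succeq(e_k^2-K\epsilon)V_l^{-1}$. Now apply Theorem 1, or the Mahalanobis formula when $\Delta=0$. ∎

**Proof of Lemma 2.** If $q=0$, then $u_{[N]}=u$. Otherwise $\|u-u_{[N]}\|^2\le B(B/N)^{(2-q)/q}\le\epsilon_n$. The result follows from $\|\hat u_{[N]}-\hat u\|\le\|u_{[N]}-\hat u\|$ and the triangle inequality. ∎

**Proof of Lemma 3.** Put $Y=S-\Sigma$. For fixed unit vectors, polarization and chi-square tail bounds give

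$$P(|u_1'Yu_2|>t)\le4e^{-\kappa nt^2},\qquad 0<t\le1. \tag{A.6}$$

Let $B=\{i:\max_{j\in A}|\sigma_{ij}|>\lambda/2\}$. Its size is at most $|A|c_p(2/\lambda)^h$, which is polynomial in $n$. With probability $1-O(n^{-2})$, the following hold.

(a) Every entry of $Yv$ is at most $\tau$ in absolute value.

(b) $|Y_{ij}|\le\lambda$ for $i\in B$ and $j\in A$.

(c) $\sum_{j\in A'}Y_{ij}^2\le\tau^2$ for every $i$ and every $A'\subset A$ with $|A'|\le\lceil4\log p\rceil$.

Statements (a) and (b) follow from (A.6) and a union bound. For (c), use a $1/2$-net on each $A'$. There are $\exp\{O(\log p\log n)\}$ events, each of probability at most $4\exp(-\kappa\log p\log^2n)$.

By (c), fewer than $\lceil4\log p\rceil$ entries of the row $Y_{iA}$ exceed $\lambda/2$ in absolute value. Hence $\|\mathrm{soft}_{\lambda/2}(Y_{iA})\|\le\tau$, and every nonzero row of $W$ has its index in $B$.

Let $F$ consist of the columns of $\Sigma-W$ in $A$. On nonzero rows of $W$, (b) gives $|F_{ij}|\le\min\{|\sigma_{ij}|,2\lambda\}$. On the other rows, $F_{ij}=\sigma_{ij}$ and $(|\sigma_{ij}|-2\lambda)_+\le(|S_{ij}|-\lambda)_++(|Y_{ij}|-\lambda)_+$. Thus $|F_{ij}|\le|\sigma_{ij}|$ always, and each row of $\mathrm{soft}_{2\lambda}(F)$ has norm at most $2\tau$.

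For $t\ge2\lambda$, write $F=F_1+F_2$ with $F_1=\mathrm{soft}_t(F)$. Each column of $F_1$ has at most $c_pt^{-h}$ nonzero entries, so the Cauchy–Schwarz inequality in each row gives $\|F_1v\|^2\le4\tau^2c_pt^{-h}$. The absolute row and column sums of $F_2$ are at most $c_pt^{1-h}$. Hence $\|F_2v\|\le c_pt^{1-h}$ and $\sum_i|(F_2v)_i|\le|A|^{1/2}c_pt^{1-h}$. By (a),

$$\|\widehat{\Sigma v}-\Sigma v\|^2\le\sum_i\min\{(Fv)_i^2,4\tau^2\}\le K\tau^2c_pt^{-h}+K\min\{c_p^2t^{2-2h},\ \tau n^{a/2}c_pt^{1-h}\}.$$

If $a\le1-\nu$, take $t=\max\{2\lambda,\tau n^{-a/2}\}$. The bound is then at most $K\tau n^{a/2}c_pt^{1-h}=n^{\alpha-\psi(a)+o(1)}$. If $a>1-\nu$, take $t=\max\{2\lambda,\tau^2\}$. Then $c_pt^{1-h}=n^{\alpha-\psi(a)+o(1)}\to0$, and the bound is at most $Kc_pt^{1-h}$. ∎

### A.3. Proof of Theorem 2

Choose $\epsilon$ so that $\gamma+\epsilon<1$ and, if $k\ge1$, $\alpha<\psi(\gamma+(k-1)\beta+k\epsilon)$. All statements below hold with probability tending to one, uniformly over $\Theta$.

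*Step 1: estimation errors.* By (A.6) and normal tail bounds, the entrywise sampling errors in step 1 of the rule are at most $\tau$. After soft thresholding, the squared errors are at most $d_p(2\tau)^{2-2g}$ and $c_{1p}(2\tau)^{2-\eta}$. By (A2) and Lemma 2,

$$\|\hat\delta-\delta\|+\|\hat\Delta-\Delta\|_F\le\epsilon_n. \tag{A.7}$$

Also $|A_0|\le3N_0$, and $\hat\Delta=0$ when $\Delta=0$.

A unit vector $v$ with $N$ nonzero entries satisfies $\sum_i|(\Sigma_lv)_i|^h\le c_p\sum_j|v_j|^h\le c_pN^{1-h/2}$. Applying Lemmas 2 and 3 conditionally on the earlier parts of the sample, with a union bound over $O(n)$ products, gives

$$\max_{i,l,j}\|u_{ilj}-\Sigma_l^ju_i\|\le\epsilon_n. \tag{A.8}$$

*Step 2: the projected problem.* Let $D^2=\|\delta\|^2+\|\Delta\|_F^2$, and suppose first that $D\le\log n$. Define linear maps on $\mathbb R^{A_0}$ by $F_{lj}u_i=u_{ilj}-\Sigma_l^ju_i$, and put $H=\sum_{l,j}F_{lj}'F_{lj}$. Since the $u_i$ diagonalize $G$, (A.8) gives $\mathrm{tr}(HG)\le n^{-2\kappa_0}$ for some $\kappa_0>0$ and large $n$.

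Let $\mathcal S$ be spanned by the eigenvectors of $H$ with eigenvalue at most $n^{-\kappa_0}$, and let $\Pi$ be the projection on $\mathcal S$. Then

$$\|(I-\Pi)\hat\delta\|^2+\|(I-\Pi)\hat\Delta\|_F^2=\mathrm{tr}\{(I-\Pi)G\}\le n^{-\kappa_0}.$$

Let $\theta^\circ$ have the same first class as $\theta$, and differences $\Pi\hat\delta$ and $\Pi\hat\Delta\Pi$. These are within $\epsilon_n$ of $\delta$ and $\Delta$ in Euclidean and Frobenius norm. By Pinsker's inequality, the second classes of $\theta$ and $\theta^\circ$ are within $\epsilon_n$ in total variation.

By the definition of $\mathcal S$, Lemma 1 applies to $\theta^\circ$ with tolerance $\epsilon_n$. The map $(e,R)\mapsto\Phi(e\Phi^{-1}(R))$ is uniformly continuous on $[e_k^2/2,1]\times[0,1/2]$. Hence

$$\Phi(-z_{\mathcal K}(\theta))\le\Phi(-e_k^2z(\theta))+o(1), \tag{A.9}$$

with $e_k$ in place of $e_k^2$ if $\Delta=0$.

*Step 3: the fitted rule.* Now let $D$ be arbitrary. Since $\dim\mathcal K=O(n^{\gamma+\epsilon})$, we have $\|\bar y-U'\mu_1\|+\|\hat V-V_1\|\le\epsilon_n$, where $V_l=U'\Sigma_lU$. Let $Q$ be the true log likelihood ratio of $y$, and expand $\hat Q-Q$ about $U'\mu_1$.

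By (A.7) and the identity $V_2^{-1}-V_1^{-1}=-V_2^{-1}U'\Delta UV_1^{-1}$, the quadratic coefficient has spectral norm at most $\epsilon_n$ and Frobenius norm at most $\epsilon_n(1+D)$. The linear coefficient has norm at most $\epsilon_n(1+D)$. Let $t_*$ be the class 1 mean of $\hat Q-Q$. The moment formulas for normal quadratic forms show that $\hat Q-t_*-Q$ has $L_2$ norm at most $\epsilon_n(1+D)^2$ in both classes.

For the class densities of $y$, we have $|f_2-f_1|\le(f_1+f_2)|Q|/2$. Where the rules $\hat Q>t_*$ and $Q>0$ disagree, $|Q|\le|\hat Q-t_*-Q|$. So if $D\le\log n$, the rule $\hat Q>t_*$ has error at most $\Phi(-z_{\mathcal K}(\theta))+o(1)$, and (A.9) applies.

If $D>\log n$, then (A.7) and $\mathbb R^{A_0}\subset\mathcal K$ show that projection reduces $D$ by at most $\epsilon_n$. Thus $Q$ has mean at most $-\kappa D^2$ in class 1, mean at least $\kappa D^2$ in class 2, and variance at most $KD^2$ in both. By Chebyshev's inequality, the rule $\hat Q>t_*$ has error $o(1)$.

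Finally, by the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical cutoff is as good as $t_*$ up to $o(1)$. ∎

### A.4. Proof of Theorem 3

We embed the example of Section 2 in $\Theta$ so that no rule can use the variables $\xi_{k+1}$. For (i), take the quadratic example and $a_0=\gamma_\Delta/2$. For (ii), take the linear example and $a_0=\gamma_\delta$. Choose $t_0$ so that the limiting separation is some $z'>z$. Then fix $J$ so large that the separation exceeds $z$ and $t=t_0/\sqrt J<M-M'$.

*Step 1: the prior.* We describe one of $J$ independent blocks. Variables outside the blocks are independent $N(0,m')$ in both classes.

For small $\epsilon>0$, now let $N_j$ be the largest power of two not exceeding $n^{(1-\epsilon)\min\{a_0+j\beta,1-\nu\}}$, for $0\le j\le k$. Put $N=N_k$ and

$$a=(1-\epsilon)\min\{a_0+k\beta,1-\nu\},\qquad b=\min\{a,(a+\nu)/2\},\qquad r=n^{1+\epsilon-\max\{b,\nu\}}.$$

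Let $d$ be the largest power of two not exceeding $n^b$. Let $p_0=\lfloor p/(2J)\rfloor$ and $q=rN/(dp_0)$. Then $d$ divides $N$, $d\le r$, and $r\ge n^\epsilon$. For small enough $\epsilon$,

$$r^{1-h/2}d^{-h/2}\asymp n^{\psi(a)+(1-h/2)\epsilon}=o(c_p),\qquad q\le p^{-\kappa}. \tag{A.10}$$

For the second statement, note that $rN/d\asymp n^{1+\epsilon}$ when $\nu=0$, while $p$ exceeds every power of $n$ when $\nu>0$.

A block has groups of variables $0,\ldots,k+1$, of sizes $N_0,\ldots,N_k,p_0$. For $1\le j\le k$, assign $N_j/N_{j-1}$ members of group $j$ to each member of group $j-1$, disjointly. Let $P_j$ be the resulting $N_j\times N_{j-1}$ incidence matrix, multiplied by $(N_{j-1}/N_j)^{1/2}$. It is an isometry.

The $p_0\times N$ matrix $P_{k+1}$ has independent random rows. Divide group $k$ into $d$ equal cells. Each row is zero with probability $1-q$. Otherwise it is $(rd)^{-1/2}\mathbf 1_S'$, where $S$ contains one independent uniform element of each cell. The number of nonzero entries in a column is binomial with mean $r$. We condition on the event $\mathcal G$ that all these numbers are within $r^{2/3}$ of $r$. Chernoff's bound gives $P(\mathcal G)\to1$. On $\mathcal G$, the row and column sums give $\|P_{k+1}\|\le1+o(1)$.

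Let $\Sigma_1$ be symmetric and block tridiagonal, with diagonal blocks $T_{jj}I$ and subdiagonal blocks $T_{j,j-1}P_j$. For $j\le k$, let $v_j$ be the positive constant unit vector on group $j$. Let $w=P_{k+1}v_k$, placed on group $k+1$, and let $V=(v_0,\ldots,v_k,w)$. Put $\mu_1=0$. Take $\Delta=tv_0v_0'$ and $\delta=0$ in (i), and $\delta=tv_0$ and $\Delta=0$ in (ii).

*Step 2: membership in the class.* Bounding a quadratic form by the norms of its group components gives $\|\Sigma_1-T_{00}I\|\le(1+o(1))\|T-T_{00}I\|$. Hence the eigenvalues of both $\Sigma_l$ lie in $[m,M]$ for large $n$.

The row sparsity measure of $\Sigma_1$ is $O(n^{(1-\epsilon)\alpha}+r^{1-h/2}d^{-h/2})=o(c_p)$. In (i), $\Delta$ adds $O(N_0^{1-h})$ to a row. This is $o(c_p)$ because $(1-h)\gamma_\Delta/2<\psi(1-\nu)<\alpha$. Over all $J$ blocks, the measure of $\Delta$ is $O(N_0^{2-\eta})=o(c_{1p})$. In (ii), the measure of $\delta$ is $O(N_0^{1-g})=o(d_p)$.

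On $\mathcal G$ we have $\|P_{k+1}'w-v_k\|\le r^{-1/3}$. Therefore, uniformly and in spectral norm,

$$V'V=I+o(1),\qquad \Sigma_1V=VT+o(1). \tag{A.11}$$

The class distributions of the $J$ vectors $V'x$ converge to those of the example. Thus, for large $n$, the prior is supported on $\{\theta\in\Theta:z(\theta)\ge z\}$.

*Step 3: decomposing the new observation.* Fix $\sigma>0$ with $2\sigma^2<m$, and let

$$\Gamma=\Sigma_1-\sigma^2I-V(T-2\sigma^2I)V'.$$

By (A.11), up to $o(1)$, $\Gamma$ is block diagonal with respect to the range of $V$ and its complement, and equals $\sigma^2I$ on that range. Its eigenvalues thus lie in $[\sigma^2/2,M]$ for large $n$. In each block we may write

$$x=y+V\xi+\zeta,\qquad y\sim N(0,\Gamma),\quad\zeta\sim N(0,\sigma^2I),$$

with independent terms given $\theta$ and the class. Here $\xi$ is distributed as in the example, with $2\sigma^2I$ subtracted from its covariance matrix. Only $\xi$ depends on the class of $x$.

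*Step 4: the vector $w$ cannot be estimated.* We claim that, for every fixed $\xi$ and $Y=(X,y+V\xi)$,

$$E\|E(w\mid Y)\|^2\to0. \tag{A.12}$$

As in Cai and Zhou (2012), we examine one row given the others. We use a truncated second moment.

Each nonzero $w_i$ equals $(qp_0)^{-1/2}$. By Jensen's inequality, revealing all rows of $P_{k+1}$ except row $i$ can only increase $E\{E(w_i\mid Y)^2\}$. Let $\mathcal G_i$ be the event that their column counts lie in $[r-r^{2/3},r+r^{2/3}-1]$. Its complement contributes at most $P(\mathcal G_i^c)/\{p_0P(\mathcal G)\}=o(1/p_0)$, with probabilities taken before conditioning. On $\mathcal G_i$, row $i$ has its unconditioned law.

Fix revealed rows in $\mathcal G_i$. Let $f_0$ and $f_S$ be the densities of $Y$ when row $i$ is zero or has support $S$. Under $f_0$, variable $i$ of a training observation is independent of the other variables. Mehler's expansion shows that an observation from class $l$ contributes the factor

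$$\{1-(rd)^{-1}\mathbf 1_S'\Omega_l\mathbf 1_{\tilde S}\}^{-1}$$

to $\int f_Sf_{\tilde S}/f_0$. Here $\Omega_l$ is $T_{k+1,k}^2/T_{00}$ times the group $k$ block of the inverse covariance matrix of the other variables. So $\|\Omega_l\|\le K$, and the subtracted term is $O(1/r)$.

Changing row $i$ moves the mean of $y+V\xi$, and its covariance matrix in Frobenius norm, by $O(r^{-1/2})$. By the Cauchy–Schwarz inequality, its factor is at most 2 for large $n$. Using $(1-u)^{-1}\le e^{2|u|}$ for small $u$, we get

$$\int\frac{f_Sf_{\tilde S}}{f_0}\le\sum_H\exp(t_n\mathbf 1_S'H\mathbf 1_{\tilde S}),\qquad t_n=\frac{Kn}{rd}. \tag{A.13}$$

The sum is over four symmetric matrices of norm at most one, proportional to $\pm\Omega_1$ and $\pm\Omega_2$.

Write $\mathbf 1_S=(d/N)\mathbf 1+u_S$. For a fixed vector $v$, $v'u_S$ is a sum of $d$ independent centered terms. Hoeffding's lemma and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give, respectively,

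$$Ee^{v'u_S}\le e^{\|v\|^2/4},\qquad Ee^{v'u_S}\le e^{(d/N)\|v\|^2}\ \text{ if }\max_j|v_j|\le\tfrac12. \tag{A.14}$$

Call $S$ *typical* if all entries of the four vectors $Hu_S$ are at most $\log n$ in absolute value. By the first bound in (A.14), this fails with probability at most $8Ne^{-\log^2n}$. Let $\bar f=E_S[f_SI(S\text{ typical})]$. We show that

$$\int\bar f^2/f_0\le4\exp(Kn^{\nu-\epsilon})=p^{o(1)}. \tag{A.15}$$

If $a\le\nu$, each exponent in (A.13) is at most $t_nd=Kn^{\nu-\epsilon}$. If $a>\nu$, then $t_n\asymp n^{-\epsilon}$ and $d^2/N\asymp n^\nu$. Expand

$$\mathbf 1_S'H\mathbf 1_{\tilde S}=\frac{d^2}{N^2}\mathbf 1'H\mathbf 1+\frac dN\mathbf 1'Hu_S+\frac dN\mathbf 1'Hu_{\tilde S}+u_S'Hu_{\tilde S}.$$

The first term is at most $d^2/N$. Apply Hölder's inequality to the other three, using the first bound in (A.14) for the linear terms. For the last term, condition on a typical $S$ and use the second bound, noting that $3t_n\log n\le1/2$ and $\|u_S\|^2\le d$. Each expectation arising from (A.13) is then at most $\exp\{(t_n+9t_n^2)d^2/N\}$. This proves (A.15).

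The conditional density of $Y$ is at least $(1-q)f_0$. Hence the posterior probability of a nonzero typical row has second moment at most $2q^2\int\bar f^2/f_0$. That of a nonzero atypical row has second moment at most its mean, which is $o(q)$. Multiplying by $(qp_0)^{-1}$ and summing over $i$ bounds the left side of (A.12) by $qp^{o(1)}+o(1)$. This tends to zero by (A.10).

*Step 5: removing $\xi_{k+1}$.* Fix $\xi$. For $0\le s\le1$, let $Y_s$ be $Y$ with $\xi_{k+1}$ replaced by $s\xi_{k+1}$. For any function $F$ with values in $[0,1]$, the smoothed function $\bar F(X,x)=E_\zeta F(X,x+\zeta)$ has gradient in $x$ of norm at most $1/\sigma$. This gradient, evaluated at $Y_s$, is a function of $Y_s$. Therefore

$$\Big|\frac d{ds}E\bar F(Y_s)\Big|=\big|\xi_{k+1}E\{w'\mathrm{grad}\,\bar F(Y_s)\}\big|\le\frac{|\xi_{k+1}|}\sigma E\|E(w\mid Y_s)\|.$$

By (A.12) and bounded convergence in $s$, setting $\xi_{k+1}=0$ changes the joint law of $(X,x)$ by $o(1)$ in total variation. The blocks are independent given their $\xi$'s, so this holds for all $J$ blocks together. By bounded convergence it also holds after averaging over the $\xi$'s in either class.

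After this change, $x=y+\zeta+\sum_{j\le k}\xi_jv_j$ in each block. The $v_j$ are nonrandom, and $(X,y,\zeta)$ is independent of the class and of $\xi$. Every rule is then a randomized rule based on the $J$ copies of $(\xi_0,\ldots,\xi_k)$. Their Bayes rate is therefore a lower bound for the lower limit of the minimax rate.

Let $\sigma\to0$ and then $J\to\infty$. By Section 2, the bound tends to $\Phi(-(e_k')^2z')$ in (i) and to $\Phi(-e_k'z')$ in (ii). Letting $z'\downarrow z$, $m'\downarrow m$, and $M'\uparrow M$ completes the proof. ∎
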